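\documentclass[11pt,a4paper,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,array}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{{\large \textbf{FIFTEEN IMPROVED UPPER BOUNDS FOR\\ MIXED BINARY/TERNARY CODES}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent {\small \textbf{Abstract.} Write $N(n_2,n_3,d)$ for the largest number of words with $n_2$ binary and $n_3$ ternary coordinates at pairwise Hamming distance at least $d$. We lower fifteen of the $135$ upper bounds on this function that Litjens obtained with semidefinite programming. One case is settled: $N(13,1,7)=16$, where the previous upper bound was $19$. Ten of the new bounds are instances of closed formulas. For $d=3$ these cover five infinite families, each with $n_2\in\{2,4\}$ or $n_3\in\{1,2\}$. For $d=4$ they cover all parameters with $n_3\geq4$ and $n_2+2n_3\geq23$. One formula is sharp infinitely often and gives $N(2,n_3,3)=4\cdot3^{n_3-k}$ for $n_3=(3^k-5)/2$ and $k\geq2$. The proofs do not use a computer.}\\

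\noindent \textbf{Key words:} mixed binary/ternary code, upper bounds, holes, Gram matrix\\
\noindent \textbf{MSC 2020:} 94B65, 05B40, 05C50

\section{Introduction}

Let $n_2$ and $n_3$ be positive integers. A \textit{word} is an element of $\{0,1\}^{n_2}\times\{0,1,2\}^{n_3}$, and a \textit{code} is a set of words, which are then called \textit{codewords}. The \textit{distance} $d_H(u,v)$ counts the coordinates in which the words $u$ and $v$ differ. We study $N(n_2,n_3,d)$, the size of a largest code in which distinct codewords have distance at least $d$. Throughout,
\[
V=2^{n_2}3^{n_3}\quad\text{and}\quad R=1+n_2+2n_3
\]
denote the number of words and the size of a ball of radius one.

Litjens \cite{litjens} found $135$ upper bounds on $N(n_2,n_3,d)$, almost all by solving a semidefinite program on triples of codewords. The next three theorems improve fifteen of them. The numbers are collected in Table \ref{table}.

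\begin{theorem}\label{thm3}
The inequality $N(n_2,n_3,3)\leq V/(R+\eps)$ holds in each of the following cases:
\begin{enumerate}[\upshape(i)]
\item $n_2=2$, $n_3\equiv2 \pmod 3$ and $\eps=2$;
\item $n_2=4$, $n_3\equiv2 \pmod 3$ and $\eps=7/6$;
\item $n_3=1$, $n_2\equiv1 \pmod 4$ and $\eps=(\sqrt{25R^2+96R}-5R)/4$;
\item $n_3=2$, $n_2\equiv1 \pmod 4$ and $\eps=97/54$;
\item $n_3=2$, $n_2\equiv2 \pmod 4$ and $\eps=12/7$.
\end{enumerate}
In case {\upshape(i)} equality holds if $2n_3+5$ is a power of $3$. In particular, $N(2,11,3)=26244$.
\end{theorem}

\begin{theorem}\label{thm4}
If $n_3\geq4$ and $n_2+2n_3\geq23$, then
\[
N(n_2,n_3,4)\leq\frac{2^{n_2}3^{n_3-1}}{n_2+2n_3-1+\eps},\quad\text{where}\quad
\eps=\frac{(n_3-2)(n_2+3n_3-21)-2n_2}{2(n_2+5n_3-31)}.
\]
\end{theorem}

\begin{theorem}\label{thmlarge}
We have $N(13,1,7)=16$. Furthermore,
\[
N(6,6,7)\leq21,\quad N(1,12,8)\leq64,\quad N(2,12,8)\leq128,\quad N(1,13,9)\leq48.
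\]
\end{theorem}

We outline the proofs. For $d=3$ we look at the \textit{holes} of a code, which are the words at distance at least two from every codeword. The eigenvalues of the Hamming graph satisfy congruences, and these give inequalities between numbers of pairs of codewords and holes. Each pair involved lies in a block of at most $18$ words, so the inequalities can be analysed block by block. This is done in Section \ref{sec3}.

For $d=4$ we delete a ternary coordinate and count the holes that result. In Section \ref{sec4} we show that many holes must appear close to each codeword when all choices of the deleted coordinate are considered together.

The parameters in Theorem \ref{thmlarge} are near the Plotkin range. For $d=7$ and $d=8$ the code, or a large part of it, gives vectors with nonpositive inner products. These split into orthogonal components, and the small components can be determined. For $d=9$ a count on pairs of coordinates suffices. The details are in Section \ref{sec5}.

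\subsection{Comparison with earlier bounds}

The standard tables are those of Brouwer, H\"am\"al\"ainen, \"Osterg\aa rd and Sloane \cite{bhos}. After the work of Litjens, Naszvadi and Koniorczyk \cite{nk} showed by integer programming that $N(7,1,3)=26$ and $N(4,3,3)=28$, and they derived further bounds for $d\in\{3,4\}$ and length at most $12$. None of our fifteen cases occurs in their tables, and we know of no other improvement of these cases since \cite{litjens}. Theorem \ref{thm3} also gives $N(2,5,3)\leq64$ and $N(9,1,3)\leq107$. These two bounds improve \cite{litjens} but not \cite{nk}, so we do not count them. We obtain nothing new for $d=5$ or $d=6$.

Several ingredients are classical. Section \ref{sec3} starts from Delsarte's method \cite{delsarte}, and the use of complementation and of the length modulo $4$ goes back to Best and Brouwer \cite{bb}. Counting holes near codewords is the idea of the Johnson bound \cite{johnson}; van Lint and van Wee \cite{vlvw} gave bounds of this kind for mixed codes. Mounits, Etzion and Litsyn \cite{mel} used the distance distribution of the holes of binary codes. Section \ref{sec5} refines Rankin's argument \cite{rankin} (see Balla \cite{balla} for a recent application to codes) and uses Welch's inequality \cite{welch}. Integrality of the counts in projections of a code, which we need for $d=9$, was exploited for binary codes in \cite{bbmos} and recently by Tseng and Yu \cite{ty}.

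\section{Preliminaries on holes and Gram matrices}

This section fixes notation and records two tools. The first is used for $d=3$ and the second for large $d$.

\subsection{Holes}

Let $C$ be a code of size $M$ and minimum distance at least $3$. It has $H=V-RM$ holes, so $M\leq V/(R+\eps)$ is equivalent to $H\geq\eps M$. Let $f$ and $h$ be the characteristic vectors of $C$ and of its set of holes. Let $L$ be the $0/1$ matrix, indexed by the words, that indicates distance at most one. Then
\[
Lf=\one-h.
\]
Consider a character of $\mathbb{Z}_2^{n_2}\times\mathbb{Z}_3^{n_3}$ that is nontrivial on $i$ binary and $j$ ternary coordinates. We call $i$ and $j$ its \textit{binary} and \textit{ternary weight}. It is an eigenvector of $L$ with eigenvalue
\[
\lambda=R-2i-3j.
\]
Let $\tau$ be the permutation matrix that complements all binary coordinates. Its eigenvalue on this character is $(-1)^i$.

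\begin{lemma}\label{holes}
Let $P_0,P_1,P_2$ be symmetric matrices that commute with $L$ and annihilate $\one$. If $P=P_2L^2+P_1L+P_0$ is positive semidefinite, then
\[
\ip{h}{P_2h}-\ip{f}{P_1h}+\ip{f}{P_0f}\geq0.
\]
\end{lemma}
\begin{proof}
Substitute $Lf=\one-h$ in $\ip{f}{Pf}\geq0$.
\end{proof}

All matrices in Section \ref{sec3} are diagonalized by the characters. Their positive semidefiniteness will follow from this observation:
\begin{equation}\label{cong}
\text{if }\lambda\equiv a\pmod m\text{ and }|a-a'|\leq m,\text{ then }(\lambda-a)(\lambda-a')\geq0.
\end{equation}

\subsection{Matrices with nonpositive off-diagonal entries}

Let $G$ be a symmetric matrix with nonpositive off-diagonal entries. Its \textit{components} are those of the graph whose edges are the pairs $u\neq v$ with $G_{uv}<0$. A component is called \textit{singular} if its diagonal block has a null vector with all entries positive. The following facts are standard consequences of the Perron--Frobenius theorem \cite[Chapter 8]{hj}.

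\begin{lemma}\label{pf}
The block of a singular component is positive semidefinite of nullity one. The support of a nonnegative null vector of $G$ is a union of singular components. If $G$ is the Gram matrix of $k$ vectors in $\R^m$, then $G$ has at least $k-m$ singular components.
\end{lemma}

\section{Minimum distance three}\label{sec3}

In this section we prove Theorem \ref{thm3}. The longer expansions are listed in the appendix.

\subsection{Two or four binary coordinates}

\begin{proof}[Proof of case {\upshape(i)}]
The matrix $I-\tau$ vanishes except on characters of binary weight $1$, and there $\lambda\equiv2\pmod3$. Hence $(I-\tau)(L+I)(L-2I)$ is positive semidefinite. Since $\ip fh=\ip f{\tau f}=0$, Lemma \ref{holes} gives
\[
H-\ip h{\tau h}-\ip f{\tau h}-2M\geq0,
\]
and so $H\geq2M$. If $2n_3+5=3^k$, take the ternary Hamming code of length $n_3+2$ and keep the words whose first two letters lie in $\{0,1\}$. This leaves $4\cdot3^{n_3-k}=V/(R+2)$ words.
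\end{proof}

\begin{proof}[Proof of case {\upshape(ii)}]
Let $D_k$ indicate the pairs of words with equal ternary parts and distance $k$. The matrices
\[
F_1=I+\tfrac12D_1-\tfrac12D_3-D_4,\quad F_2=I-\tfrac13D_2+D_4,\quad F_3=I-\tfrac12D_1+\tfrac12D_3-D_4
\]
are positive multiples of the projections onto the characters of binary weight $1$, $2$ and $3$. As $\lambda\equiv i\pmod3$, the matrix
\[
P=F_1(L-I)(L+2I)+3F_2(L+I)(L-2I)+F_3L(L-3I)
\]
is positive semidefinite. Lemma \ref{holes} yields
\[
\ip h{(5I-D_2+D_4)h}+\ip f{(-D_2+2D_3+D_4)h}-8M+\ip f{D_3f}\geq0.
\]
Since $h\leq\one-(I+D_1)f$ and $D_1D_4=D_3$, we have $\ip h{D_4h}\leq H-\ip f{(D_3+D_4)h}$. Therefore
\begin{equation}\label{cube}
8M-6H\leq\ip f{(D_3-D_2)h}-\ip h{D_2h}+\ip f{D_3f}.
\end{equation}
The right-hand side is a sum over the binary $4$-cubes obtained by fixing the ternary part. Such a cube contains at most two codewords.

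A cube without codewords contributes at most $0$. A cube with one codeword, and $k$ holes at distance $3$ from it, contributes at most $k-k(k-1)\leq1$, because these holes have mutual distance $2$. In a cube with two codewords, every hole has distances $2,3$ or $2,2$ to them, so the cube contributes at most $2$. Hence \eqref{cube} gives $8M-6H\leq M$.
\end{proof}

\subsection{One ternary coordinate}

\begin{proof}[Proof of case {\upshape(iii)}]
Let $J$ indicate the pairs of words with equal binary parts, the diagonal included. It has eigenvalue $3$ for $j=0$ and eigenvalue $0$ for $j=1$. As $\lambda\equiv2i+j\pmod4$, the matrix
\begin{align*}
P&=2(3I-J)(L^2+2\tau L-3I)+\tfrac12J(I+\tau)L(L+4I)+\tfrac12J(I-\tau)(L^2-4I)\\
&=(6I-J)L^2+(12\tau+2J-2J\tau)L-18I+4J+2J\tau
\end{align*}
is positive semidefinite. Its eigenvalue on $\one$ is $3R(R+4)$. Using $Lf=\one-h$, $\ip f{Jh}=0$ and $\ip f{Jf}=M$, we find
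\[
3R(R+4)\frac{M^2}V\leq\ip f{Pf}=3V-2M-12\ip{\tau f}h+\Bigl(2\ip{\tau f}{J(f+h)}-\ip h{Jh}\Bigr).
\]
Fix a binary part. Suppose that it carries $c$ codewords and $k$ holes, and that its complement carries $c'$ codewords. Then $c,c'\in\{0,1\}$ and $ck=0$. The contribution of this binary part to the bracket is
\[
2c'(c+k)-k^2\leq2c'-k.
\]
Indeed, this is clear unless $(c,c')=(0,1)$, and then it says $(k-1)(k-2)\geq0$.

So the bracket is at most $2M-H$, and $3R(R+4)M^2/V\leq2V+RM$. For $x=H/M=V/M-R$ this reads $2x^2+5Rx-12R\geq0$, whence $x\geq\eps$.
\end{proof}

\subsection{Two ternary coordinates}

The nine words with a given binary part form a $3\times3$ \textit{grid}, and $\tau$ maps each grid to the \textit{opposite} grid. In this subsection, positions and distances refer to the two ternary coordinates only. A grid contains at most one codeword, and any hole in that grid has distance $2$ from it.

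Let $B_k$ indicate the pairs at distance $k$ in a common grid. The matrices
\[
K_0=I+B_1+B_2,\quad K_1=I+\tfrac14B_1-\tfrac12B_2,\quad K_2=I-\tfrac12B_1+\tfrac14B_2
\]
are positive multiples of the projections onto the characters of ternary weight $0$, $1$ and $2$. Put $K_j^\pm=K_j(I\pm\tau)$. Note that $\lambda\equiv n_2+1+2i+j\pmod4$.

\begin{proof}[Proof of case {\upshape(iv)}]
By \eqref{cong}, the matrix
\begin{align*}
P={}&9K_1^+(L+I)(L-3I)+5K_1^-(L-I)(L+3I)\\
&+\tfrac92K_2^+L(L+\tfrac{32}9I)+\tfrac{13}2K_2^-(L^2-4I)+2K_0^-L(L-4I)
\end{align*}
is positive semidefinite. Lemma \ref{holes} says that $68M-27H$ is at most the total \textit{score}, where unordered pairs score as follows and all other pairs score $0$:
\begin{itemize}
\item a codeword and a hole in opposite grids: $4,7,-26$ at distance $0,1,2$;
\item two codewords in opposite grids: $28,-32,25$ at distance $0,1,2$;
\item two holes at distance $2$: $-9/2$ in the same grid and $-9$ in opposite grids.
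\end{itemize}
We show that two opposite grids score at most $39/2$ per codeword. This gives $27H\geq97M/2$, as required.

Without codewords the score is at most $0$. Given a codeword, suppose that the opposite grid has $s$ holes at distance $1$ in its row and $t$ in its column. Then the holes of that grid score at most $4+7(s+t)-\frac92st\leq18$. This settles the case of one codeword, and that of two codewords at distance $1$. For two codewords at distance $0$, every hole has distance $2$ from both, so the score is at most $28$.

Finally, let the codewords be at positions $00$ and $11$. Only the holes $11,12,21$ of the first grid and $00,02,20$ of the second can score positively, and we discard the others. A hole gains at most $7$. By discarding more holes we may therefore assume that no two in opposite grids have distance $2$. If holes remain in both grids, they are $12$ and $02$, or $21$ and $20$, and they score $14$. Otherwise the holes score at most $18-\frac92$. So the total is at most $25+14=39$.
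\end{proof}

\begin{proof}[Proof of case {\upshape(v)}]
This time we use the positive semidefinite matrix
\begin{align*}
P={}&14K_2^+(L-I)(L+3I)+6K_2^-(L+I)(L-3I)\\
&+7K_1^+L(L-4I)+11K_1^-(L^2-4I)+4K_0^-(L-I)(L-5I).
\end{align*}
By Lemma \ref{holes}, $84M-42H$ is at most the total of the following scores:
\begin{itemize}
\item a codeword and a hole in the same grid: $6$;
\item a codeword and a hole in opposite grids: $-36,3,-48$ at distance $0,1,2$;
\item two codewords in opposite grids: $0,6,-96$ at distance $0,1,2$;
\item two holes at distance $1$: $-3$ in the same grid and $-18$ in opposite grids.
\end{itemize}
It suffices to show that two opposite grids score at most $12$ per codeword. This is clear if they contain none. A hole gains at most $9$, so we may assume that no two holes in opposite grids have distance $1$.

Suppose that there is one codeword, at $00$. Let the holes in its grid meet $r$ rows and $c$ columns, so $r,c\leq2$. They score at most $3(r+c)$. In the opposite grid only the holes $01,02,10,20$ score positively, and at most $4-r-c$ of them are present. The total is at most $12$.

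If there are two codewords, a hole gains $9$ when it has distance $1$ from the opposite codeword, and its net score is negative otherwise. Each grid has at most two holes of the first kind, and none if the codewords have distance $0$. This leaves the case of distance $1$, say with codewords at $00$ and $01$. The useful holes are then $11,21$ in the first grid and $10,20$ in the second. At most two are present, so the score is at most $6+18=24$.
\end{proof}

\section{Minimum distance four}\label{sec4}

In this section we prove Theorem \ref{thm4}. Abbreviate $b=n_2$ and $n=n_3$. Let $C$ be a code of size $M>0$ and minimum distance at least $4$, and let $Z$ be the set of words at distance exactly $1$ from $C$. A \textit{line} in direction $i$ consists of three words that differ only in the ternary coordinate $i$. Two words are \textit{adjacent} if they have distance $1$. Adjacent words of $Z$ have the same nearest codeword, so
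\begin{equation}\label{adj}
\text{two adjacent words of $Z$ lie on a line whose third word is in $C$.}
\end{equation}

\subsection{Empty lines}

Call a line \textit{empty} if it misses $C\cup Z$. The empty lines in direction $i$ correspond to the holes of the code obtained by deleting coordinate $i$. Their number is $\eta M$, where
\[
\eta=2^b3^{n-1}/M-(b+2n-1).
\]
We have to show that $\eta\geq\eps$.

A word has \textit{type} $(s,t)$ with respect to a line if, outside the direction of the line, they differ in $s$ binary and $t$ ternary coordinates. For a given codeword, let $E_{st}$ be the number of empty lines with respect to which it has type $(s,t)$. Let $\overline E_{st}$ be the average over $C$.

\begin{lemma}\label{upper}
We have
\[
2\overline E_{02}+\overline E_{11}\leq2n(n-1)\eta\quad\text{and}\quad
3\overline E_{02}+3\overline E_{03}+\overline E_{12}\leq2n(n-1)(n-2)\eta.
\]
\end{lemma}
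\begin{proof}
Fix an empty line and delete its direction. The balls of radius one around the codewords remain disjoint. There are $2(n-1)$ words of type $(0,1)$, and a codeword of type $(0,2)$ or $(1,1)$ covers $2$ or $1$ of them respectively. There are $2(n-1)(n-2)$ words of type $(0,2)$, and a codeword of type $(0,2)$, $(0,3)$ or $(1,2)$ covers $3$, $3$ or $1$ of them. Now sum over the $n\eta M$ empty lines.
\end{proof}

\subsection{The neighbourhood of a codeword}

Fix a codeword and translate it to the all-zero word. Write the nonzero ternary letters as signs $\pm$. For a set $S$ of coordinates, let $Z_S$ consist of the words of $Z$ with support $S$. If $|S|\in\{3,4\}$, then by \eqref{adj} no two words of $Z_S$ are adjacent.

Below, $T$ always denotes a set of three ternary coordinates, and $U$ a set of one binary and two ternary coordinates. Define nonnegative integers
\[
\mu_T=4-|Z_T|\quad\text{and}\quad\mu_U=2-|Z_U|.
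\]
If $\mu_T=0$, then $Z_T$ consists of the four sign vectors with a given product. If $Z_T$ contains two antipodal sign vectors, then it contains no other, and $\mu_T=2$. Since no word of weight $2$ lies in $C\cup Z$,
\begin{equation}\label{level2}
E_{02}=3\sum_T\mu_T\quad\text{and}\quad E_{11}=2\sum_U\mu_U.
\end{equation}

A \textit{box} is a set $S$ of four coordinates of which at most one is binary. It is \textit{mixed} if it contains a binary coordinate and \textit{ternary} otherwise. It is \textit{occupied} if it is the support of a codeword and \textit{free} otherwise. Let $e(S)$ be the number of empty lines that have their direction in $S$ and contain a word with support $S$. Then $E_{03}$ is the sum of $e(S)$ over the ternary boxes, and $E_{12}$ is the sum over the mixed boxes.

\begin{lemma}\label{box}
Let $S$ be a box.
\begin{enumerate}[\upshape(i)]
\item If $S$ is ternary and free, then $e(S)\geq3|\{T\subset S:\mu_T=0\}|-|\{T\subset S:\mu_T\geq2\}|$.
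\item If $S$ is ternary and occupied, then $e(S)\geq|\{T\subset S:\mu_T=1\}|$.
\item If $S$ is mixed and free, and $\mu_T=0$ for its ternary part $T$, then $e(S)\geq3-|\{U\subset S:\mu_U>0\}|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the coordinates of $S$ by $1,2,3,4$, with the binary one (if any) last. Put $x=|Z_S|$ and $\mu_i=\mu_{S\setminus\{i\}}$.

(i) Consider the eight lines in direction $i$. By \eqref{adj}, the words of $Z_S$ and $Z_{S\setminus\{i\}}$ lie on distinct ones, so exactly $4-x+\mu_i$ are empty. Let $u$ of the $\mu_i$ be $0$ and let $v$ of them be at least $2$. Then $e(S)\geq20-4x-u+v$. We may assume that $u\geq1$, and it suffices to prove
\[
x\leq5-u+v/2.
\]
Each $i$ with $\mu_i=0$ forces $x\leq4$ and prescribes the product $\prod_{j\neq i}z_j$ for $z\in Z_S$. These conditions on products are independent, so $x\leq2^{4-u}$.

Only the case $u=2$, $x=4$ remains, say with $\mu_1=\mu_2=0$. Then $z_1z_2$ is constant on $Z_S$. Deleting coordinate $3$ maps $Z_S$ onto the four sign vectors with this value of $z_1z_2$. The other four form two adjacent pairs, so $\mu_3\geq2$. Likewise $\mu_4\geq2$, and $v=2$.

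(ii) Two codewords with support $S$ would be antipodal, and then all $\mu_i$ equal $2$. So let ${+}{+}{+}{+}$ be the only one. Then $Z_S$ consists of the four vectors with one minus sign and of $y$ vectors with at least three. In direction $i$, only the line through the codeword contains two words of $Z$. Hence $1-y+\mu_i$ lines in that direction are empty.

This proves the claim for $y\leq1$. For $y\geq3$ it shows that no $\mu_i$ equals $1$. For $y=2$ we may assume that the two vectors are ${+}{-}{-}{-}$ and ${-}{+}{-}{-}$. For $i=3,4$ we then have
\[
Z_{S\setminus\{i\}}\subseteq\{{+}{+}{+},\ {-}{-}{+},\ {-}{-}{-}\},
\]
so $\mu_i\geq2$. Thus $e(S)\geq2$, while at most two of the $\mu_i$ equal $1$.

(iii) In direction $i\leq3$, exactly $2-x+\mu_i$ of the four lines are empty. If $x\leq1$, then $e(S)\geq3$. If $x\geq3$, then $\mu_1,\mu_2,\mu_3>0$. Let $x=2$. By \eqref{adj}, the ternary parts of the two words of $Z_S$ avoid $Z_T$. So they have the same product, and we may take them to be ${+}{+}{+}$ and ${+}{-}{-}$. Deleting coordinate $2$ or $3$ makes them adjacent, and leaves only an adjacent pair available for $Z_{S\setminus\{i\}}$. Hence $\mu_2,\mu_3>0$ and $e(S)\geq2$.
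\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Put $\gamma=b+3n-27$. The hypotheses say that $\gamma\geq n-4\geq0$.

Let $T$ lie in $k_T$ occupied ternary boxes and in $l_T$ occupied mixed boxes, and let $U$ lie in $k_U$ occupied boxes. Then $3\sum_Tl_T=\sum_Uk_U$. Every word of $Z$ of weight $3$ arises from a unique codeword of weight $4$ by setting one letter to zero. Hence $k_U\leq2$ and $k_T+l_T\leq4-\mu_T$. The latter is an equality unless two of the codewords involved have the same support. In that case $Z_T$ is an antipodal pair, so $\mu_T=2$ and $k_T+l_T=1$.

We apply Lemma \ref{box} to all boxes, use \eqref{level2}, and add $3\sum_Tl_T-\sum_Uk_U=0$. The result is
\[
3E_{02}+3E_{03}+E_{12}\geq\sum_Tw_T-\sum_Uw_U,
\]
where
\[
w_T=9\mu_T+3l_T+\begin{cases}9(n-3-k_T)+3(b-l_T)&\text{if }\mu_T=0,\\ 3k_T&\text{if }\mu_T=1,\\ -3(n-3-k_T)&\text{if }\mu_T\geq2,\end{cases}
\qquad
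w_U=\begin{cases}k_U&\text{if }\mu_U=0,\\ n-2&\text{if }\mu_U>0.\end{cases}
\]
In the three cases we have $w_T\geq18+3\gamma$, $w_T=18$ and $w_T\geq18-3(n-4)$ respectively. So always $w_T\geq18+3\gamma-3\gamma\mu_T$. Moreover, $w_U\leq2+\gamma\mu_U$. With \eqref{level2} we obtain
\[
3E_{02}+3E_{03}+E_{12}+\frac\gamma2(2E_{02}+E_{11})\geq(18+3\gamma)\binom n3-bn(n-1).
\]
This holds for every codeword. Averaging and applying Lemma \ref{upper} gives
\[
(2n-4+\gamma)\eta\geq\tfrac12(\gamma+6)(n-2)-b,
\]
which is the inequality $\eta\geq\eps$.
\end{proof}

\section{Large minimum distance}\label{sec5}

Theorem \ref{thmlarge} follows from the four propositions of this section, together with the inequality $N(2,12,8)\leq2N(1,12,8)$.

\subsection{One ternary coordinate}

\begin{proposition}
$N(13,1,7)=16$.
\end{proposition}
\begin{proof}
Shortening and puncturing the first order Reed--Muller code of length $16$ gives $16$ binary words of length $14$ at distance at least $7$. This proves the lower bound.

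Suppose that there is a code of size $17$. Identify each codeword with its binary part $u\in\{\pm1\}^{13}$, and let $\sigma_u$ be the product of the entries of $u$. The ternary letter divides the words with $\sigma_u=1$ into \textit{classes} $X_1,X_2,X_3$, and those with $\sigma_u=-1$ into classes $Y_1,Y_2,Y_3$. The two numberings may be chosen freely and independently.

By parity, distinct words satisfy $\ip uv\leq-3$ if they are in the same class, $\ip uv\leq1$ if $\sigma_u=\sigma_v$, and $\ip uv\leq-1$ if $\sigma_u\neq\sigma_v$. Therefore
\[
G_{uv}=\ip uv-\sigma_u\sigma_v
\]
is nonpositive off the diagonal, and at most $-4$ within a class. Every component of $G$ is a union of classes, so there are at most six components.

\medskip\noindent\textit{Step 1: at least five classes are nonempty and lie in singular components.} Suppose that two classes fail to do so. Give one of them the index $1$ and the other the index $2$. Let $a_1,\dots,a_4$ be the vectors in $\{\pm1\}^3$ with product $1$. Their mutual inner products are $-1$, and up to a scalar their only linear relation is $\sum a_i=0$.

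Append $a_1,a_2,a_3$ to the words of $X_1,X_2,X_3$, and $-a_1,-a_2,-a_4$ to those of $Y_1,Y_2,Y_3$. This gives $17$ vectors in $\R^{16}$ with nonpositive inner products. By Lemma \ref{pf} they satisfy a nontrivial linear relation with coefficients $w_u\geq0$. The last three coordinates show that the numbers
\[
w(X_1)-w(Y_1),\quad w(X_2)-w(Y_2),\quad w(X_3),\quad -w(Y_3)
\]
are equal, where $w(X)=\sum_{u\in X}w_u$. Hence they are all zero. So $\sum w_u\sigma_u=0$ and $Gw=0$. The support of $w$ is then a union of singular components, and it meets both $X_j$ and $Y_j$ for $j=1$ or $j=2$. This contradicts our numbering.

\medskip\noindent\textit{Step 2: there are at least five singular components.} By Step 1, a component that is not singular is a single class. Its block is invertible. Indeed, a nonzero null vector would have nonzero positive and negative parts $w^+$ and $w^-$, with sums $\alpha$ and $\beta$, and then
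\[
-\alpha^2\leq\ip{w^+}{Gw^+}=\ip{w^+}{Gw^-}\leq-4\alpha\beta.
\]
This gives $\alpha\geq4\beta$, and symmetrically $\beta\geq4\alpha$, which is absurd. So the number $k$ of singular components equals $\dim\ker G$.

The space $W=\{w:\sum w_uu=0\}$ has dimension at least $4$, and $W\cap\sigma^\perp\subseteq\ker G$. In particular $k\geq3$. Suppose that $\ker G\subseteq\sigma^\perp$. Then every singular component contains at least two classes, so $k=3$ and all components are singular. Hence $G$ is positive semidefinite. As $\ip w{Gw}=-\ip w\sigma^2$ for $w\in W$, it follows that $W\subseteq\ker G$, contradicting $k=3$.

So some $w\in\ker G$ has $\ip w\sigma=1$. For any such $w$,
\begin{equation}\label{z}
z=\sum_uw_uu\quad\text{satisfies}\quad\ip zv=\sigma_v\text{ for all codewords }v.
\end{equation}
Thus $W\subseteq\sigma^\perp$, and $W$ is a proper subspace of $\ker G$. We conclude that $k\geq5$.

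\medskip\noindent\textit{Step 3: the sizes of the components.} Now every component contains at most two classes, and at least four singular components are single classes. The block of such a class is $12I-4A$, where $A$ has zero diagonal, positive integers elsewhere, and largest eigenvalue $3$. So the class is a \textit{pair} of words with $G_{uv}=-12$, or a \textit{tetrahedron} of four words with all $G_{uv}=-4$. Three words are impossible: if the entries of $A$ above the diagonal sum to at most $4$, its largest eigenvalue is less than $3$, and otherwise it is at least $10/3$.

Four tetrahedra and a fifth singular component would need $18$ words. So there is a pair, and its two words agree in exactly one binary coordinate. By \eqref{z}, this coordinate of every codeword $v$ equals $\sigma_v$, up to a common sign. We delete it. From now on the codewords lie in $\{\pm1\}^{12}$ and $G$ is their Gram matrix. In particular a class has at most four words. Four pairs and two other classes hold at most $16$ words, so there is also a tetrahedron.

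Weight a singular component by its positive null vector. Each coordinate splits it into two parts of equal weight. If a part is a single word, then that word is alone in every coordinate, and the other words coincide. This excludes size $3$, and it shows that for size $5$ every coordinate has a part of size two. These two-element sets intersect pairwise, since each has half of the weight. At least four different ones occur, since the rank is $4$. Hence they have a word in common. Among the other four words, three pairs agree in each coordinate. That makes $36$ agreements in six pairs, so these four words are mutually orthogonal. They would lie in four different classes, which excludes size $5$.

It follows that there are either three singular components of size $2$, or the component sizes are $1,2,2,4,4,4$. In both cases there are three components of size at most $2$. Choose a word from each, say $p_1,p_2,p_3$. Let $Q$ be the set of words outside these three components and outside a fixed tetrahedron. Then $|Q|\geq7$.

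\medskip\noindent\textit{Step 4: the contradiction.} Each coordinate splits the tetrahedron into two halves, and each of the three splittings occurs four times. After changing signs of coordinates, the tetrahedron spans the vectors that are constant on each of three blocks of four coordinates. On each block, every other codeword therefore equals one of $\pm r_1,\pm r_2,\pm r_3$, where the $r_i$ are three orthogonal sign vectors with sum zero. If two such words are orthogonal, they are parallel on an even number of blocks.

Suppose that no two of $p_1,p_2,p_3$ are parallel on any block. On each of the three blocks, a word of $Q$ is then parallel to exactly one $p_i$. This contradicts the parity condition. So, after renaming the $\pm r_i$ in each block, we may assume that
\[
p_1=(r_1,r_1,r_1)\quad\text{and}\quad p_2=(r_1,-r_1,r_2).
\]
By the parity condition, a word orthogonal to both equals $\pm r_3$ on the third block. It is then orthogonal to $r_1$ on each of the first two. Hence $p_3$ and $Q$ lie in a space of dimension $5$, and $Q$ lies in one of dimension $4$. By Lemma \ref{pf}, $Q$ contains at least three components. Altogether $G$ has at least seven components, a contradiction.
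\end{proof}

\subsection{Codes at the Plotkin point}

Represent the letter $x$ of an alphabet of size $q$ by $e_x-\frac1q\one\in\R^q$, and a word by the concatenation of these vectors. The words then lie in a space of dimension $n_2+2n_3$, and
\[
\ip uv=\tfrac12n_2+\tfrac23n_3-d_H(u,v).
\]
Here we also allow $n_2=0$. If $d=\frac12n_2+\frac23n_3$, then Lemma \ref{pf} applies to the Gram matrix of a code. A singular component carries positive weights such that, in each coordinate, all letters receive the same total weight.

\begin{lemma}\label{small}
Let a singular component have at most five words, with distinct ternary parts. Then one of the following holds:
\begin{enumerate}[\upshape(i)]
\item it is a \emph{triangle}: three words of equal weight, differing in every ternary coordinate;
\item it has five words, one of which is alone in every ternary coordinate, and every ternary coordinate splits the other four into two pairs.
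\end{enumerate}
\end{lemma}
\begin{proof}
A word that is alone in one ternary coordinate has a third of the weight, so it is alone in all of them. There is at least one such word. If there are two, all remaining words have the same ternary part, and (i) holds. Otherwise (ii) holds.
\end{proof}

\begin{proposition}
$N(6,6,7)\leq21$.
\end{proposition}
\begin{proof}
Distinct codewords agree in at most five coordinates, and the dimension is $18$. A code of size $22$ has at least four singular components, so one of them has at most five words. Scale its total weight to $6$. It is not a triangle, as each binary coordinate must split the weight evenly.

So we are in case (ii) of Lemma \ref{small}, with a word $u_0$ of weight $2$ and further words $u_1,\dots,u_4$. At least two different pairings occur. Hence these four words have weights $a,a,2-a,2-a$ for some $a\leq1$. In each binary coordinate, the words agreeing with $u_0$ have total weight $1$. If $a<1$, they must be the two words of weight $a$, which then agree six times. So $a=1$, and $u_0$ agrees with exactly one $u_i$ in each binary coordinate. Say this happens $b_i$ times for $u_i$.

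Among $u_1,\dots,u_4$ there are $6\cdot2+6\cdot3=30$ agreements, so each pair has exactly five. Complementary pairs have equally many ternary agreements, and therefore equally many binary ones. Thus $b_1+b_2=b_3+b_4$, and similarly for the other two pairings. So the $b_i$ are equal, although their sum is $6$.
\end{proof}

\subsection{One binary coordinate}

In this subsection we split a code according to its binary letter and delete that letter. This gives ternary codes $C_0$ and $C_1$, of sizes $a_0\geq a_1$.

\begin{proposition}
$N(1,12,8)\leq64$.
\end{proposition}
\begin{proof}
Suppose that $a_0+a_1=65$. Represent the ternary words as above, by vectors of squared length $8$ in $\R^{24}$. For distinct words, $t=\ip uv$ is an integer. It satisfies $-4\leq t\leq0$ within $C_i$, and $-4\leq t\leq1$ between $C_0$ and $C_1$. The vectors of a triangle sum to zero. Hence
\begin{equation}\label{tri}
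\sum_{u\in\Delta}\ip uv^2\leq6\quad\text{for every triangle }\Delta\subseteq C_i\text{ and every }v\in C_{1-i}.
\end{equation}

Let $C_i$ have $k$ triangles and $l$ other singular components, and let $p_i=a_i-3k$. By Lemmas \ref{pf} and \ref{small}, we have $k+l\geq a_i-24$ and $p_i\geq5l$. Therefore
\begin{equation}\label{pi}
p_i\leq5(36-a_i).
\end{equation}
The two sides are congruent modulo $3$. By \eqref{pi}, $a_i\leq36$, and $C_i$ contains a triangle if $a_i\geq31$.

Suppose that equality holds in \eqref{pi}. Then $C_i$ consists of triangles and singular components of size $5$, and it spans $\R^{24}$. In a component of size $5$, the four paired words have $24$ agreements in total, so they are mutually orthogonal. Give these words the coefficient $c_u=1/8$, and the words in triangles $c_u=1/12$. Then $\sum c_uuu^T=I$, and taking traces gives $\sum c_u=3$. If $C_{1-i}$ contained a triangle $\Delta$, then \eqref{tri} would give
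\[
24=\sum_{v\in\Delta}\sum_uc_u\ip uv^2\leq18.
\]
So \eqref{pi} can be lowered by $3$ whenever $a_{1-i}\geq31$. For $a_0=36,35,34,33$ we find that $p_0p_1$ is at most $0$, $5\cdot30$, $7\cdot22$ and $12\cdot17$ respectively. Thus $p_0p_1\leq204$.

Let $\Sigma$ be the sum of $\ip uv^2$ over all ordered pairs of codewords, the diagonal included. The Gram matrix has trace $520$ and rank at most $24$, so
\[
\Sigma\geq520^2/24>11266.
\]
Let $s_i$ be the sum of the vectors of $C_i$. Within $C_i$ we have $t^2\leq-4t$ off the diagonal, so $C_i\times C_i$ contributes at most $96a_i-4|s_i|^2$. By \eqref{tri}, the pairs in $C_0\times C_1$ that involve a word of a triangle contribute at most $2(a_0a_1-p_0p_1)$. For the other pairs in $C_0\times C_1$ we use $t^2\leq4-3t$, and get at most $4p_0p_1-3\ip{s_0}{s_1}$.

Finally, $|s_0+s_1|^2\geq12\cdot\frac23=8$, because $3$ does not divide $65$. Hence
\[
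\Sigma\leq96\cdot65+4a_0a_1+4p_0p_1-3|s_0+s_1|^2\leq6240+4224+816-24=11256,
\]
a contradiction.
\end{proof}

\begin{proposition}
$N(1,13,9)\leq48$.
\end{proposition}
\begin{proof}
Suppose that $a_0+a_1=49$. For an unordered pair of distinct codewords, let $\alpha$ be the number of ternary agreements. Then $\alpha\leq4$ within $C_i$, and $\alpha\leq5$ between $C_0$ and $C_1$. We estimate $\Sigma=\sum\alpha(5-\alpha)$ in two ways.

Two ternary coordinates determine a $3\times3$ table of frequencies $m_{xy}$ with total $49$, row sums $r_x$ and column sums $c_y$. The number
\[
D=6\sum m_{xy}^2-\sum r_x^2-\sum c_y^2
\]
is the sum of the squared differences of two entries in a common row or column. We claim that $D\geq8$. Each nonconstant row or column contributes at least $2$. So, after transposing if necessary, we may assume that two rows are constant. The third row is then nonconstant. If the two constants differ, all three columns are nonconstant and we are done. If both equal $m$, write the third row as $(m+e_1,m+e_2,m+e_3)$. Then $\sum e_y\equiv4\pmod9$, and the columns contribute $2\sum e_y^2\geq8$. This proves the claim.

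Summing over the $78$ pairs of coordinates gives
\[
624\leq6\Bigl(78\cdot49+\sum\alpha(\alpha-1)\Bigr)-12\Bigl(13\cdot49+2\sum\alpha\Bigr)=15288-6\Sigma.
\]
So $\Sigma\leq2444$.

On the other hand, a word of $C_1$ has $\alpha=0$ with at most two words of $C_0$. Indeed, three such words would use only two letters in each coordinate, so their distances would sum to at most $26$. Within $C_i$ we have $\alpha(5-\alpha)\geq\alpha$. Between $C_0$ and $C_1$ we have $\alpha(5-\alpha)\geq5-\alpha$, unless $\alpha=0$. Therefore
\[
\Sigma\geq A+5a_0a_1-10a_1,\quad\text{where }A=\sum_{\text{within}}\alpha-\sum_{\text{between}}\alpha.
\]
Let $\delta_{jx}$ be the number of words of $C_0$ with letter $x$ in coordinate $j$, minus that number for $C_1$. Then $\sum\delta_{jx}^2=637+2A$. For each $j$, the sum $\sum_x\delta_{jx}$ equals the odd number $\delta=a_0-a_1$.

If $\delta=1$, then $637+2A\geq13$, and $\Sigma\geq-312+3000-240=2448$. If $\delta\geq3$, then $637+2A\geq13\delta^2/3$, and
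\[
\Sigma\geq\tfrac{9751}4+\tfrac{11}{12}\delta^2+5\delta\geq2461.
\]
Both cases contradict $\Sigma\leq2444$.
\end{proof}

\section{Table}

Table \ref{table} lists the fifteen bounds. They come from Theorem \ref{thm3} for $d=3$, from Theorem \ref{thm4} for $d=4$, and from Theorem \ref{thmlarge} for $d\geq7$. The previous upper bounds are those of \cite{litjens}. The two marked with $*$ were obtained there by doubling a semidefinite bound. The case $(5,9,4)$ appears only in the text of \cite{litjens}, without a lower bound.

\begin{table}[ht]
\centering\small
\caption{Improved upper bounds on $N(n_2,n_3,d)$}\label{table}
\medskip
\begin{tabular}{rrrrrr}
\hline
\rule{0pt}{2.5ex}$n_2$&$n_3$&$d$&Lower bound in \cite{litjens}&\textbf{New upper bound}&Previous upper bound\\ \hline
\rule{0pt}{2.5ex}4&8&3&3888&\textbf{4735}&4764\\
9&2&3&288&\textbf{291}&292\\
10&2&3&512&\textbf{551}&552\\
13&1&3&1120&\textbf{1345}&1360\\ \hline
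\rule{0pt}{2.5ex}1&12&4&8019&\textbf{13302}&13531\\
1&13&4&16767&\textbf{36705}&37714\\
2&11&4&5589&\textbf{9318}&9450\\
3&10&4&3726&\textbf{6548}&6581\\
3&11&4&10692&\textbf{17901}&18039\\
5&9&4&&\textbf{8835}&${}^*$9180\\ \hline
\rule{0pt}{2.5ex}6&6&7&18&\textbf{21}&23\\
13&1&7&16&\textbf{16}&19\\ \hline
\rule{0pt}{2.5ex}1&12&8&39&\textbf{64}&67\\
2&12&8&36&\textbf{128}&${}^*$134\\ \hline
\rule{0pt}{2.5ex}1&13&9&30&\textbf{48}&50\\ \hline
\end{tabular}
\end{table}

\section{Appendix}

We record the expansions $P=P_2L^2+P_1L+P_0$ used in Section \ref{sec3}. In case (ii),
\begin{align*}
P_2&=5I-D_2+D_4,\\
-P_1&=5I-2D_1-D_2+2D_3+D_4,\\
P_0&=-8I-D_1+2D_2+D_3-4D_4.
\end{align*}
In cases (iv) and (v) the coefficients are as follows.
\[
\begin{array}{lr|rrrrrr}
&&I&B_1&B_2&\tau&\tau B_1&\tau B_2\\ \hline
\text{(iv)}&P_2&27&0&-9/4&0&0&-9/2\\
&-P_1&0&18&0&4&7&-26\\
&P_0&-68&5/2&29/2&14&-16&25/2\\ \hline
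\text{(v)}&P_2&42&-3/2&0&0&-9&0\\
&-P_1&36&39&6&-36&3&-48\\
&P_0&-84&39&27&0&3&-48
\end{array}
\]
To read off the scores, note that $\ip fh=\ip f{B_1h}=\ip f{B_1f}=\ip f{B_2f}=0$, and that an unordered pair of holes or of codewords is counted twice.

\end{document}
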